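# Approximability of Submodular Cost Allocation with Interchangeable Labels: Symmetrization Loss and Covering Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

In Minimum Submodular Cost Allocation (MSCA), a ground set $V$ must be split into parts $A_1,\dots,A_k$ so as to minimize $\sum_i f_i(A_i)$, where the $f_i$ are non-negative and submodular. Ene and Vondrák proved that every finite approximation ratio is NP-hard to achieve in general. They obtained the ratio $O(k\log|V|)$ when each $f_i$ is a monotone function plus a separation cost shared by all labels.

We determine, under the Unique Games Conjecture, which classes of costs admit a constant ratio. Our classes are generated by an arbitrary family of local submodular costs that vanish on the empty set and include a non-zero separation cost. The number of labels is unrestricted, the labels are interchangeable, and linear costs may be added freely.

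To each class we attach three explicit invariants: a symmetrization loss $s$ and two covering indices $\tau$ and $\gamma$. Each of them is a Unique-Games hardness factor for the class. Conversely, one randomized algorithm achieves the ratio $\max\{\gamma,O(s^4\tau)\}$, which improves to $\max\{\gamma,O(s\tau)\}$ for shared separation costs. For shared symmetric separation costs, this gives the best ratio up to an absolute constant. For the robust $P^n$ Potts model with linear assignment costs, hyperedges of size $d$ and truncation $1\le Q\le d/2$, the threshold is exactly $d/Q$.

## 1 Introduction

Many problems in classification and image segmentation ask for a labeling that balances two costs. Each element prefers some labels to others, and related elements should not be separated. Uniform Metric Labeling [12] is the basic example. Chekuri and Ene [3] proposed the following abstraction of such problems.

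**Minimum Submodular Cost Allocation (MSCA).** The input consists of submodular functions $f_1,\dots,f_k:2^V\to\mathbb R_+$. The task is to partition $V$ into sets $A_1,\dots,A_k$, possibly empty, with $\sum_i f_i(A_i)$ as small as possible.

Ene and Vondrák [8] showed that it is NP-hard to test whether the optimum is zero, so this abstraction is too general for approximation. They turned to *Monotone-restricted MSCA*, where $f_i=g_i+h$ with $g_i$ monotone. Their algorithm replaces $h$ by its symmetrization
$$h'(S)=h(S)+h(V\setminus S),$$
which loses a factor of at most $k$. It then applies the $O(\log|V|)$-approximation of [3].

Both factors have a source in hardness. Mirzakhani and Vondrák [16] proved the simplex coloring conjecture of [8], which makes every ratio below $k-1$ Unique-Games-hard for hypergraph cuts. The monotone case already contains Set Cover [22]. More recent work gives a $k/2$-approximation for the monotone case [17], and settles the oracle approximability of submodular facility location [7].

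These results concern either one particular cost function or the worst case over a very large family. They do not say which submodular generalizations of Uniform Metric Labeling remain approximable, or whether the restriction to a shared $h$ is forced. We answer both questions for the following classes of instances.

Throughout, cost functions are rational-valued and vanish on $\emptyset$. A *separation function* on a finite set $U$ is a non-negative submodular function $h$ with $h(U)=0$. A *menu* is a finite non-empty set of separation functions on the same ground set. A *language* $\Gamma$ is a possibly infinite collection of menus and monotone submodular functions. We always assume that some menu of $\Gamma$ contains a non-zero function.

**MSCA($\Gamma$).** The input consists of $V$, $k$, non-negative linear costs $c(v,i)$, and non-negatively weighted terms of two kinds.

- A *separation term* specifies a menu $M\in\Gamma$ on a set $U$, a map $e:U\to V$, and an arbitrary member $h_{e,i}\in M$ for every label $i$. It adds $h_{e,i}(e^{-1}(S))$ to $f_i(S)$.
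- A *monotone term* specifies a monotone function $g\in\Gamma$ on a set $U$, a map $e:U\to V$, and one label $i$. It adds $g(e^{-1}(S))$ to $f_i(S)$.

We write $f_i=g_i+h_i$, where $h_i$ collects the separation terms. The labels are interchangeable in the sense that each term may distribute the members of its menu among them in any way. We call $\Gamma$ *shared* if every menu has one member. In that case $h_1=\dots=h_k$.

Uniform Metric Labeling and Hypergraph Labeling come from shared languages. The hard instances of [8] come from the menu consisting of the zero function and the cut function of one arc. Every MSCA instance with $f_i(\emptyset)=0$ belongs to some class of this form. Indeed, the base polytope of $f_i$ contains a non-negative vector $w_i$, and $f_i-w_i$ is a separation function.

**Our Results.** For a partition $P$, let $P[q]$ be the union of a random collection of its blocks, each taken independently with probability $q$. Put $f_P(q)=\mathbb E f(P[q])$. For a set $T$, let $T[q]$ contain each element of $T$ independently with probability $q$. Each invariant below is the least number in $[1,\infty)$ that satisfies the stated inequalities, or $\infty$ if there is none.

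The *symmetrization loss* $s(M)$ of a menu $M$ on $U$ is defined by
$$\sum_{B\in P}\big(h_B(B)+h(U\setminus B)\big)\le s(M)\sum_{B\in P}h_B(B)\tag{1}$$
for all partitions $P$ of $U$ and all choices of $h,h_B\in M$. For $M=\{h\}$, this is exactly the factor lost by replacing $h$ with $h'$.

The *covering index* $\tau(h)$ of a separation function is defined by
$$\sum_{j\ge0}h_P\big(p(1-p)^j\big)\le\tau(h)\,\frac{h_P(p)}{p}\tag{2}$$
for all partitions $P$ and all $p\in\{\frac12,\frac13,\dots\}$. The left side is the expected cost of giving the blocks independent geometric labels with parameter $p$. The quantity $h_P(p)/p$ is the expected cost of giving them independent uniform labels from a set of size $1/p$.

The *covering index* $\gamma(g)$ of a monotone function is defined by
$$\int_0^1\mathbb E\,g(T[q])\,\frac{dq}{q}\le\gamma(g)\,g(T)\quad\text{for all }T.\tag{3}$$
The integral is the Hart–Mas-Colell potential [10]. Linear functions have $\gamma=1$.

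For a language, $s$, $\tau$ and $\gamma$ denote the suprema over its menus, the members of its menus, and its monotone functions, respectively. If there are no monotone functions, we set $\gamma=1$. Each invariant is an obstruction for every language.

**Theorem 1.** *For every language $\Gamma$ and every constant $\alpha$ with $1\le\alpha<\max\{s,\tau,\gamma\}$, it is Unique-Games-hard to approximate MSCA($\Gamma$) within a factor of $\alpha$. This holds for a fixed number of labels depending on $\Gamma$ and $\alpha$.*

Our main result is that, up to a polynomial, there are no other obstructions.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $s,\tau,\gamma$ are finite, then MSCA($\Gamma$) has a randomized polynomial-time algorithm, using value oracles for the $g_i$ and $h_i$, with expected approximation ratio*

1. $\max\{\gamma,\ C\min\{s,k\}\,\tau\}$ *if $\Gamma$ is shared;*
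2. $\max\{\gamma,\ Cs^4\tau\}$ *in general.*

On a ground set $V$, both covering indices are $O(\log|V|)$ (Proposition 23). The ratio $O(k\log|V|)$ of [8] is therefore the worst case of part 1. A non-zero symmetric function has $s=2$, so the two theorems give the following classification.

**Corollary 3.** *MSCA($\Gamma$) has a constant-factor approximation if $s,\tau,\gamma$ are all finite. Otherwise every constant factor is Unique-Games-hard. If $\Gamma$ is shared and its separation functions are symmetric, then the algorithm and the hardness factor both equal $\max\{\tau,\gamma\}$ up to absolute constants.*

When $s$ is finite, every instance is equivalent, up to a factor of $s^3$, to a Monotone-restricted instance with a symmetric separation cost (Proposition 11). Hence, among our classes, the restriction studied in [8] is forced by constant-factor approximability.

For *balanced* separation functions (Definition 16), we obtain the exact threshold.

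**Theorem 4.** *Suppose that $\Gamma$ is shared, its separation functions are balanced, and $s,\gamma$ are finite. Then every ratio above $\max\{s,\gamma\}$ is achievable, and every smaller ratio than $\max\{s,\gamma\}$ is Unique-Games-hard. In particular, the threshold is $d/Q$ for the robust $P^n$ Potts model with linear assignment costs, hyperedges of size $d$, and truncation $1\le Q\le d/2$.*

We do not determine the exact threshold for every language. In particular, we leave open whether the product $s\tau$ is ever necessary. A proof of the Unique Games Conjecture has been announced in [18]. With that result, our hardness statements become NP-hardness statements. Our algorithms and integrality gaps do not depend on it.

The closest general results are those of Ene, Vondrák and Wu [9] and of Dalmau, Krokhin and Manokaran [6]. The former, extending [15], turn integrality gaps into Unique-Games-hardness. The latter give algebraic conditions for a finite gap when the label set and the language are fixed and finite. Here the number of labels and the arities may be unbounded, and the invariants are read directly from the cost functions.

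Our algorithm combines the symmetrization of [8], the relaxation of [3], and the rounding of Kleinberg and Tardos [12]. The new part is the analysis. Inequality (2) concerns independent sampling, whereas the rounding samples sets with arbitrary correlations. We show that the independent case controls all the others (Theorem 13).

**Organization.** Section 2 proves Theorem 1, and Section 3 proves Theorem 2. Section 4 treats exact thresholds and examples. Elementary facts are collected in Appendix A.

## 2 Hardness of MSCA($\Gamma$)

### 2.1 The Local Distribution LP

Large linear costs can restrict a vertex to a list of labels, so we use lists freely. In the Local Distribution LP, each vertex $v$ receives a probability distribution $x_v$ on its list. Each term receives a distribution on the labelings of its vertices, with marginals $x_v$. The objective is the weighted expected cost of the terms. We write LP and OPT for the fractional and integral optima.

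**Theorem 5** ([9]). *Fix $k$ and a finite set $\Psi$ of non-negative rational cost functions on tuples of labels from $[k]$. Suppose that $\Psi$ contains the binary Not-Equal function. If some weighted instance of Min-CSP($\Psi$) with lists satisfies $\mathrm{OPT}>\alpha\cdot\mathrm{LP}$, then it is Unique-Games-hard to approximate this problem within a factor of $\alpha$.*

Every language provides Not-Equal. Take a non-zero menu member $h$ and a set $S$ with $h(S)>0$. Let all labels use $h$, and map $S$ to a vertex $u$ and $U\setminus S$ to a vertex $v$. This term costs $h'(S)>0$ if $u$ and $v$ have different labels, and zero otherwise.

It therefore suffices to construct integrality gaps approaching each invariant. Theorem 1 follows from Propositions 7, 9 and 10. We describe instances by random terms, and the weight of a term is its probability.

### 2.2 The Symmetrization Loss

We use the simplex of [8]. For $k,N\ge2$, let
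$$V_{k,N}=\Big\{a\in\mathbb Z_+^k:\sum_i a_i=N\Big\},$$
and give $a$ the list $\{i:a_i>0\}$. A point $z\in V_{k,N-1}$ indexes the *cell* $\{z+\mathbf e_1,\dots,z+\mathbf e_k\}$.

Given a labeling $\ell$, call $z$ *pure* if there is a label $c$ such that $\ell(z+\mathbf e_i)=c$ for all $i\ne c$. This is weaker than being monochromatic, but the argument of Mirzakhani and Vondrák [16] applies unchanged.

**Lemma 6.** *Under any labeling that respects the lists, at least a fraction $(k-1)/(N+k-2)$ of the cells are not pure.*

*Proof.* For each pure $z$, choose a witnessing label $c$. The lists force $z_c\ge1$, so $z-\mathbf e_c\in V_{k,N-2}$. This map is injective. Indeed, if $z-\mathbf e_c=z'-\mathbf e_{c'}$ with $c\ne c'$, then the vertex $z+\mathbf e_{c'}=z'+\mathbf e_c$ has both labels $c$ and $c'$. Hence the fraction of pure cells is at most $|V_{k,N-2}|/|V_{k,N-1}|=(N-1)/(N+k-2)$. ∎

**Proposition 7.** *For every $\alpha<s$, some instance of MSCA($\Gamma$) has $\mathrm{OPT}>\alpha\cdot\mathrm{LP}$.*

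*Proof.* Since $s\ge2$, we may assume $\alpha\ge1$. Choose a menu $M$, a partition $\{B_1,\dots,B_m\}$ and functions $h,h_1,\dots,h_m\in M$ such that
$$C_1:=\sum_j\big(h_j(B_j)+h(U\setminus B_j)\big)>\alpha C_0,\qquad C_0:=\sum_jh_j(B_j).$$
Then $m\ge2$. We may assume that $h_j$ has the least value on $B_j$ among the members of $M$, since this preserves the inequality. Fix a rational $\varepsilon>0$ with $C_1>\alpha(C_0+\varepsilon)$.

The vertex set is $V_{k,N}$, where $N=k^2$ and $k\to\infty$. Choose a uniform cell $z$ and a uniform injection $\pi:[m]\to[k]$. Create a term that maps $B_j$ to $z+\mathbf e_{\pi(j)}$. In this term, label $\pi(j)$ uses $h_j$ and all other labels use $h$. Add a Not-Equal term of weight $\varepsilon$ between $z+\mathbf e_{\pi(1)}$ and $z+\mathbf e_{\pi(2)}$.

For the LP, set $x_a=a/N$. With probability $z_i/N$, give all $m$ vertices the label $i$, which costs nothing. With the remaining probability $1/N$, give $z+\mathbf e_{\pi(j)}$ the label $\pi(j)$ for every $j$. The marginals are correct, so $\mathrm{LP}\le(C_0+\varepsilon)/N$.

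Now fix a labeling and a cell $z$ that is not pure. Let $c$ be its most frequent label, and let $r$ be the number of its vertices with another label.

If $r\ge\sqrt k$, the Not-Equal term has expected cost at least $\varepsilon/\sqrt k$. This exceeds $C_1/k$ for large $k$.

If $r<\sqrt k$, choose $i\ne c$ with $\ell(z+\mathbf e_i)\ne c$. The set $I=\{i'\ne c:\ell(z+\mathbf e_{i'})=c\}$ has at least $k-\sqrt k-1$ elements. Let $E_j$ be the event that $\pi(j)=i$ and all other values of $\pi$ lie in $I$. These events are disjoint, and each has probability $(1-o(1))/k$. On $E_j$, label $c$ uses $h$ and receives exactly $U\setminus B_j$. The block $B_j$ costs at least $h_j(B_j)$. So the expected cost of the cell is at least $(1-o(1))C_1/k$.

Lemma 6 now gives $\mathrm{OPT}\ge(1-o(1))C_1/N$. ∎

### 2.3 The Covering Indices

The labels are now $0,1,\dots,K$, and the vertices are the subsets $A\subseteq[K]$. A non-empty vertex $A$ has the list $A$, and $\emptyset$ has the list $\{0\}$. A *random vertex* contains each element of $[K]$ independently with probability $p$.

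For a labeling $\ell$ that respects the lists, let $p_i$ be the probability that a random vertex has label $i$. The next lemma uses the majorization argument of Bavarian et al. [1] for correlated sampling.

**Lemma 8.** *For every concave function $\varphi$ on $[0,p]$,*
$$\sum_{i=1}^K\varphi(p_i)\ge\sum_{j=0}^{K-1}\varphi\big(p(1-p)^j\big).$$

*Proof.* A vertex can use a label of $J\subseteq[K]$ only if it meets $J$. Thus $\sum_{i\in J}p_i\le1-(1-p)^{|J|}$, with equality for $J=[K]$. So the sequence $(p(1-p)^j)_{j<K}$ majorizes $(p_i)$, and Karamata's inequality applies. ∎

**Proposition 9.** *For every $1\le\alpha<\tau$, some instance of MSCA($\Gamma$) has $\mathrm{OPT}>\alpha\cdot\mathrm{LP}$.*

*Proof.* Choose $h$, $P=\{B_1,\dots,B_m\}$ and $p$ for which (2) fails with $\alpha$ in place of $\tau(h)$. Our random term maps the blocks $B_j$ to independent random vertices $A_j$, and all labels use $h$.

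Under a labeling, the part of $U$ with label $i$ is distributed as $P[p_i]$. Since $h_P$ is concave (Proposition 19), Lemma 8 gives
$$\mathrm{OPT}\ge\sum_{j<K}h_P\big(p(1-p)^j\big).$$
It remains to show that $\mathrm{LP}\le h_P(p)/p+o(1)$ as $K\to\infty$.

Let every $x_A$ be uniform on its list. Define the *type* of a label $i\in[K]$ to be $\{j:i\in A_j\}$. With probability $1-o(1)$, every type $S$ occurs
$$n_S=(1\pm o(1))\,Kp^{|S|}(1-p)^{m-|S|}$$
times. The other terms contribute $o(1)$, because costs are bounded.

For a term with these frequencies, color the elements of $[m]$ independently and uniformly with $1/p$ colors. Give each non-empty color class $S$ a uniform label of type $S$. Different classes receive different labels, so the expected cost is $h_P(p)/p$.

The vertex $A_j$ receives a given label of type $S\ni j$ with probability
$$\frac{p^{|S|-1}(1-p)^{m-|S|}}{n_S}=\frac{1\pm o(1)}{pK}.$$
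Its marginal is therefore within total variation distance $o(1)$ of $x_{A_j}$. Changing the label of each vertex with probability $o(1)$ makes the marginals exact, at an additional cost of $o(1)$. ∎

**Proposition 10.** *For every $1\le\alpha<\gamma$, some instance of MSCA($\Gamma$) has $\mathrm{OPT}>\alpha\cdot\mathrm{LP}$.*

*Proof.* Choose $g$ and $T$ for which (3) fails with $\alpha$ in place of $\gamma(g)$. Put $\psi(q)=\mathbb E g(T[q])$.

Pick a uniform label $i\in[K]$ and independent random vertices $A_u$ for $u\in T$. Apply $g$ to label $i$, mapping each $u\in T$ to $A_u\cup\{i\}$ and all other elements to $\emptyset$. Given $i$, each $u\in T$ receives label $i$ independently with probability $p_i/p$. By Lemma 8,
$$\mathrm{OPT}\ge\frac1K\sum_{j<K}\psi\big((1-p)^j\big).$$

For the LP, take uniform marginals again. Use one common random threshold to decide which vertices of the term receive label $i$. This costs at most $g(T)\max_u|A_u\cup\{i\}|^{-1}$. By the Chernoff bound, $\mathrm{LP}\le(1+o(1))g(T)/(pK)$.

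By Proposition 21(b), the gap as $K\to\infty$ is at least
$$\frac{1-p}{g(T)}\int_0^1\psi(q)\,\frac{dq}q-o(1).$$
This exceeds $\alpha$ when $p$ is small and $K$ is large. ∎

## 3 The Approximation Algorithm

### 3.1 Symmetrization and Rounding

We first show that a finite symmetrization loss lets one symmetric function stand in for all the separation costs.

**Proposition 11.** *Let $h_1,\dots,h_k$ be separation functions on $V$ with $s(\{h_1,\dots,h_k\})\le s$, and let $h=h_1$. Every labeling $(A_1,\dots,A_k)$ satisfies*
$$\frac1s\sum_ih_i(A_i)\le\sum_ih'(A_i)\le s^2\sum_ih_i(A_i)\qquad\text{and}\qquad\sum_ih'(A_i)\le s\sum_ih(A_i).$$

*Proof.* Empty blocks contribute zero to (1), so we may allow them. The last inequality is a special case of (1). Applying (1) to $\{S,V\setminus S\}$ gives
$$h_j'(S)\le s\big(h_i(S)+h_l(V\setminus S)\big)\quad\text{for all }i,j,l.$$
In particular, $h_i\le h_i'\le sh'$, which proves the first inequality. Also $h'(A_i)\le s\big(h_i(A_i)+h(V\setminus A_i)\big)$. Summing over $i$ and applying (1) again proves the second. ∎

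The Lovász extension of $f$ is $\hat f(x)=\int_0^1f(\{v:x(v)>\theta\})\,d\theta$ for $x\in[0,1]^V$. The algorithm takes $h=h_1$ and a weight $\lambda>0$, specified later. It solves the convex program
$$\min\ \sum_{i=1}^k\big(\hat g_i(x_i)+\lambda\,\widehat{h'}(x_i)\big)\qquad\text{subject to}\quad\sum_ix_i=\mathbf 1,\quad x_i\ge0.$$
This takes polynomial time [3].

The algorithm then applies Kleinberg–Tardos rounding. It repeatedly picks a uniform label $i$ and a uniform $\theta\in[0,1]$, and gives label $i$ to all unlabeled vertices of $\{v:x_i(v)>\theta\}$. The expected number of rounds is $O(k\log(2|V|))$.

We analyze the rounding in continuous time. Let $y_{i,T}$ be the measure of the thresholds $\theta$ for which $\{v:x_i(v)>\theta\}=T$, and put $y_T=\sum_iy_{i,T}$. Then $y$ is a *fractional partition*, meaning that $\sum_Ty_T\mathbf 1_T=\mathbf 1_V$.

Let each pair $(i,T)$ arrive according to an independent Poisson process of rate $y_{i,T}$. Let $Z_t$ be the set of vertices not covered by time $t$. Then $\Pr[v\in Z_t]=e^{-t}$. For every $n$, the set $Z_t$ is distributed as the intersection of $n$ independent copies of $Z_{t/n}$.

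An arrival of $(i,T)$ adds the uncovered part of $T$ to $A_i$. By subadditivity, every non-negative submodular $f$ satisfies
$$\mathbb E f(A_i)\le\sum_Ty_{i,T}\int_0^\infty\mathbb E f(T\cap Z_t)\,dt.\tag{4}$$

### 3.2 The Assignment Costs

The next lemma is a case of a known comparison between associated and independent random variables [5]. We give a direct proof.

**Lemma 12.** *For every submodular $f$, fractional partition $y$ and set $T$, we have $\mathbb E f(T\cap Z_t)\le\mathbb E f(T[e^{-t}])$.*

*Proof.* For $0\le u\le t$, define the submodular function $f_u(S)=\mathbb E f\big((T\cap S)[e^{-(t-u)}]\big)$. Then
$$\frac{d}{du}\mathbb E f_u(Z_u)=\mathbb E\Big[\sum_Ry_R\big(f_u(Z_u\setminus R)-f_u(Z_u)\big)-\sum_v\big(f_u(Z_u\setminus\{v\})-f_u(Z_u)\big)\Big].$$
By submodularity,
$$f_u(Z\setminus R)-f_u(Z)\le\sum_{v\in R}\big(f_u(Z\setminus\{v\})-f_u(Z)\big).$$
Since $y$ is a fractional partition, the derivative is non-positive. The values at $u=t$ and $u=0$ are the two sides of the claim. ∎

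Combining (4), Lemma 12 and (3), with the substitution $q=e^{-t}$, we obtain
$$\mathbb E g_i(A_i)\le\gamma(g_i)\,\hat g_i(x_i).\tag{5}$$

### 3.3 The Separation Cost

Define
$$\Lambda=\sum_Ty_Th'(T),\qquad L(t)=\sum_Ty_T\,\mathbb E h(T\cap Z_t).$$
For the solution of our convex program, $\Lambda=\sum_i\widehat{h'}(x_i)$. By (4), $\mathbb E\sum_ih(A_i)\le\int_0^\infty L(t)\,dt$.

**Theorem 13.** *There is an absolute constant $C$ such that, for every separation function $h$ and every fractional partition $y$,*
$$\int_0^\infty L(t)\,dt\le C\,\tau(h)\,\Lambda.$$

Short times are easy to handle. Let
$$\sigma_Z(T)=h(Z\cap T)+h(Z\setminus T)-h(Z).$$
By Proposition 20, $\sigma_Z(T)\le h'(T)$. Suppose that $T$ arrives when the uncovered set is $Z$. Then $h(T\cap Z)=\sigma_Z(T)+h(Z)-h(Z\setminus T)$. Over successive arrivals the last two terms telescope, and their sum is non-positive because $h(V)=0$. Hence, for $0<a\le\infty$,
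$$\int_0^aL(t)\,dt\le\int_0^a\sum_Ty_T\,\mathbb E\sigma_{Z_t}(T)\,dt.\tag{6}$$
In particular, $\int_0^{16}L(t)\,dt\le16\Lambda$.

For large times we need two lemmas. The first says that the cost of an independent sample decays polynomially with its density.

**Lemma 14.** *Let $\tau=\tau(h)$. For every partition $P$ and all integers $m\ge j\ge1$,*
$$h_P(2^{-m})\le4\cdot2^{-(m-j)/(16\tau)}\,h_P(2^{-j}).$$

*Proof.* Write $\varphi_j=h_P(2^{-j})$. Parts (c) and (b) of Proposition 21, followed by (2) with $p=2^{-j}$, give
$$\sum_{l\ge j}\varphi_l\le2\int_0^{2^{-j}}h_P(q)\,\frac{dq}q\le4\tau\varphi_j.$$
By part (a), $\varphi_m\le2\varphi_l$ whenever $l\le m$. Therefore $(m-j+1)\varphi_m\le8\tau\varphi_j$. With $w=\lfloor16\tau\rfloor$, this yields $\varphi_{j+w}\le\varphi_j/2$ for all $j$. Iterating and applying part (a) once more gives $\varphi_m\le2\cdot2^{-\lfloor(m-j)/w\rfloor}\varphi_j$. ∎

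The second lemma produces fine partitions on which independent sampling is cheap. Define the potential
$$\Phi(P)=\int_0^1h_P(q)\,\frac{dq}q.$$
A *random split* of $P$ by a set $R$ selects each block $B$ independently with probability $1/2$. Each selected block is replaced by $B\cap R$ and $B\setminus R$.

Razborov [19] showed that a submodular complexity measure of a random Boolean function grows at most linearly with the number of variables. The next lemma is inspired by that fact. It controls all sampling densities at once, which is why only half of the blocks are split.

**Lemma 15.** *If $P'$ is a random split of $P$ by $R$, then $\mathbb E\,\Phi(P')\le\Phi(P)+h'(R)$.*

*Proof.* Select each block with probability $u\in[0,1/2]$, and let $F(u)$ be the expected potential after the split.

Give each block $B$ two uniform times $a_B,b_B\in[0,1]$. The two times are independent if $B$ is selected and equal otherwise. Different blocks are treated independently. Let $Y_q$ be the union of the sets $B\cap R$ with $a_B<q$ and the sets $B\setminus R$ with $b_B<q$. Then $F(u)=\int_0^1\mathbb E h(Y_q)\,dq/q$.

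For $Y$ disjoint from $B$, put
$$I_B(Y)=h\big(Y\cup(B\cap R)\big)+h\big(Y\cup(B\setminus R)\big)-h(Y\cup B)-h(Y)\ge0.$$
Changing $B$ from unselected to selected increases the conditional expectation of $h(Y_q)$ by $q(1-q)I_B(Y_q\setminus B)$. Consequently,
$$F'(u)=\sum_B\int_0^1(1-q)\,\mathbb E I_B(Y_q\setminus B)\,dq.\tag{7}$$

Now fix all the times. Let $X_\alpha$ be the union of the first $\alpha$ sets $B\cap R$ in the order of $a_B$. Let $X'_\beta$ be the union of the first $\beta$ sets $B\setminus R$ in the order of $b_B$. The quantities
$$h(X_\alpha\cup X'_{\beta-1})+h(X_{\alpha-1}\cup X'_\beta)-h(X_\alpha\cup X'_\beta)-h(X_{\alpha-1}\cup X'_{\beta-1})$$
are non-negative. Their sum over $1\le\alpha,\beta\le|P|$ telescopes to $h(R)+h(V\setminus R)=h'(R)$.

For an unselected block $B$, the quantity indexed by its two ranks equals $I_B(Y_{a_B}\setminus B)$. Keeping only these quantities and taking expectations, we get
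$$h'(R)\ge(1-u)\sum_B\int_0^1\mathbb E I_B(Y_q\setminus B)\,dq.$$
With (7), this gives $F'(u)\le2h'(R)$. Integrating over $[0,1/2]$ proves the lemma. ∎

We now compare $Z_t$ with an independent sample. The comparison adapts the double sampling argument for $\varepsilon$-nets [11, 23].

*Proof of Theorem 13.* Fix $t\ge16$. Put $r=\lfloor t/16\rfloor$ and $n=16r$, so that $n\le t\le32r$.

**Step 1: a random partition.** Let $R_j^0,R_j^1$, for $j\in[n]$, be independent copies of $Z_{t/n}$. Each vertex belongs to each of these sets with probability $p=e^{-t/n}<1/2$.

Start from $\{V\}$ and perform random splits by $R_1^0,R_1^1,\dots,R_n^0,R_n^1$ in turn. Call the resulting partition $P$. The function $h'$ is symmetric and subadditive, and the complement of $Z_{t/n}$ is the union of the sets that have arrived. Hence $\mathbb E h'(Z_{t/n})\le(t/n)\Lambda$. Since $\Phi(\{V\})=0$, Lemma 15 gives
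$$\mathbb E\,\Phi(P)\le2t\Lambda\le64r\Lambda.$$
By Proposition 21(c), $\sum_{j=1}^r\mathbb E h_P(2^{-j})\le128r\Lambda$. So we can fix $q_0\in\{2^{-1},\dots,2^{-r}\}$ such that
$$\mathbb E h_P(q_0)\le128\Lambda.\tag{8}$$

**Step 2: a substitute for $Z_t$.** Let $J(v)$ consist of the indices $j$ for which the block containing $v$ was selected both in the split by $R_j^0$ and in the split by $R_j^1$. For a fixed $v$, the events $j\in J(v)$ have probability $1/4$. They are independent of one another and of all the sampled sets.

Choose an independent uniform $\xi\in\{0,1\}^n$. The set $Z=\bigcap_jR_j^{\xi_j}$ is distributed as $Z_t$. Let $X$ consist of the vertices $v$ such that

- $v\in R_j^{\xi_j}$ for every $j\in J(v)$, and
- $v\notin R_j^{1-\xi_j}$ for at least $2r$ indices $j\in J(v)$.

Condition on $\xi$ and on the sets $R_j^{\xi_j}$. A vertex that lies in exactly $c$ of these sets belongs to $X$ with probability
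$$\psi(c)=(3/4)^{n-c}\,\Pr\big[\mathrm{Bin}(c,(1-p)/4)\ge2r\big].$$
The variable $\mathrm{Bin}(n,1/8)$ has the integer mean $2r$, which is also its median. Thus $\psi(n)\ge1/2$. Moreover, $\psi(c)\le\frac34\psi(n)$ for $c<n$.

It follows that $Z$ is the level set of the vector of conditional marginals of $X$ for an interval of thresholds of length at least $1/8$. By Proposition 19(b), every non-negative submodular $f$ satisfies
$$\mathbb E f(Z_t)\le8\,\mathbb E f(X).\tag{9}$$

**Step 3: passing to independent sampling.** Now condition on everything except $\xi$. Two vertices in the same block of $P$ have the same set $J$. They also have the same memberships in $R_j^0$ and $R_j^1$ for $j\in J$. So $X$ is a union of blocks of $P$.

If $v\in X$, then at least $2r$ indices $j\in J(v)$ have $v$ in exactly one of $R_j^0,R_j^1$. For each such index, only one value of $\xi_j$ allows $v\in X$. Thus each block lies in $X$ with conditional probability at most $q_1:=2^{-2r}$. Apply (9) and Proposition 22 to $f(S)=h(T\cap S)$. We obtain
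$$\mathbb E h(T\cap Z_t)\le24\,\mathbb E h\big(T\cap P[q_1]\big).\tag{10}$$

**Step 4: decay.** Let $P_T$ be the partition consisting of $V\setminus T$ and the sets $B\cap T$ for $B\in P$. For fixed $P$, non-negativity and subadditivity give
$$(1-q)\,\mathbb E h(T\cap P[q])\le h_{P_T}(q)\le\mathbb E h(T\cap P[q])+h(V\setminus T).$$
Use the left inequality at $q_1$, then Lemma 14, and then the right inequality at $q_0$. With $\tau=\tau(h)$, this gives
$$\mathbb E h\big(T\cap P[q_1]\big)\le8\cdot2^{-r/(16\tau)}\Big(\mathbb E h\big(T\cap P[q_0]\big)+h(V\setminus T)\Big).$$

Average over $P$, multiply by $y_T$, and sum over $T$. By Proposition 20 and (8),
$$\sum_Ty_T\Big(\mathbb E h\big(T\cap P[q_0]\big)+h(V\setminus T)\Big)\le\Lambda+\mathbb E h_P(q_0)\le129\Lambda.$$
Together with (10) and $r\ge t/32$, this yields
$$L(t)\le192\cdot129\cdot2^{-t/(512\tau)}\Lambda\qquad(t\ge16).$$
The integral of this bound is $O(\tau)\Lambda$. The interval $[0,16]$ contributes at most $16\Lambda$. ∎

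### 3.4 Proof of Theorem 2

An instance of MSCA($\Gamma$) inherits the invariants of $\Gamma$:
$$s(\{h_1,\dots,h_k\})\le s,\qquad\tau(h_i)\le\tau,\qquad\gamma(g_i)\le\gamma.$$
To see this, note that (1)–(3) are linear in the functions, so it suffices to consider one term. For (1) and (2), a partition of $V$ pulls back under $e$ to a partition of $U$, possibly with empty blocks. For (3), the set $e^{-1}(T[q])$ is sampled fiber by fiber. By Lemma 12, applied to the partition into fibers, its expected cost is at most that of $e^{-1}(T)[q]$.

Let $(A_i^*)$ be an optimal labeling, with assignment cost $G^*$ and separation cost $H^*$. Suppose that we have numbers $\rho,\mu$ such that
$$\mathbb E\sum_ih_i(A_i)\le\rho\Lambda\qquad\text{and}\qquad\sum_ih'(A_i^*)\le\mu H^*.$$
Set $\lambda=\rho/\gamma$. By (5) and the optimality of $x$, the expected cost of the output is at most
$$\gamma\Big(\sum_i\hat g_i(x_i)+\lambda\Lambda\Big)\le\gamma\big(G^*+\lambda\mu H^*\big)=\gamma G^*+\rho\mu H^*.\tag{11}$$

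For a shared language, Theorem 13 gives $\rho=C\tau$. We may take $\mu=s$ by (1). We may also take $\mu=k$, as in [8], because $h(V\setminus A_i^*)\le\sum_{j\ne i}h(A_j^*)$. This proves part 1.

In general, Proposition 11 gives $\mu=s^2$ and $\sum_ih_i(A_i)\le s^2\sum_ih(A_i)$. So we may take $\rho=Cs^2\tau$, which proves part 2. In both cases a slight increase of $C$ lets us choose $\lambda$ rational. ∎

## 4 Hypergraph Labeling and Exact Thresholds

### 4.1 Balanced Separation Functions

**Definition 16.** A separation function $h$ on $U$ is *balanced* if, for every $T\subseteq U$, there is a probability measure $\pi$ on $U$ such that
$$\sigma_Z(T)\le\pi(Z)\,h'(T)\quad\text{for all }Z\subseteq U.$$

Non-negative sums of balanced functions are balanced, since we can mix the measures. If $h$ is balanced, then so is $S\mapsto h(e^{-1}(S))$, since we can push the measure forward along $e$.

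The robust $P^n$ Potts model of Kohli, Ladický and Torr [13], in its label-symmetric form, charges a hyperedge of size $d$ the amount $\min\{Q,d-m\}$. Here $m$ is the size of its largest label class and $1\le Q\le d/2$. The case $Q=1$ is Hypergraph Labeling. At most one class has more than $d-Q$ elements, so this cost is generated by the separation function
$$h(S)=\frac{Q|S|}d-\big(|S|-d+Q\big)^+.$$

**Proposition 17.** *This function is balanced, and its symmetrization loss is $d/Q$.*

*Proof.* We have $h'(T)=\min\{Q,|T|,d-|T|\}$. With $c=d-Q$,
$$\sigma_Z(T)=(|Z|-c)^+-(|Z\cap T|-c)^+-(|Z\setminus T|-c)^+\le\min\Big\{\frac{Q|Z|}d,\ |Z\cap T|,\ |Z\setminus T|\Big\}.$$
If $T$ is $\emptyset$ or $U$, any measure works. Otherwise take $\pi$ uniform on $U$, $T$ or $U\setminus T$, according to which term attains the minimum in $h'(T)$.

For $|S|\le d-Q$, we have $h'(S)\le|S|=(d/Q)h(S)$. For larger $S$, we have $h'(S)=\frac{d}{d-Q}h(S)\le(d/Q)h(S)$. The partition into singletons attains the ratio $d/Q$. ∎

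*Proof of Theorem 4.* The shared function $h$ of an instance is balanced. Every probability measure $\pi$ on $V$ satisfies $\mathbb E\pi(Z_t)=e^{-t}$. Hence (6) gives
$$\int_0^\infty L(t)\,dt\le\Lambda\int_0^\infty e^{-t}\,dt=\Lambda.$$
Apply (11) with $\rho=1$ and $\mu=s$, replacing $\gamma$ by a slightly larger rational number if necessary. The hardness follows from Theorem 1, and the last assertion follows from Proposition 17. ∎

### 4.2 Bounded and Unbounded Arity

Chekuri and Ene [3] gave a $d$-approximation for hypergraph cuts with hyperedges of size at most $d$. The same ratio holds for all shared submodular costs of that arity. By Theorem 4 with $Q=1$, hypergraph cuts are a hardest case.

**Proposition 18.** *If $\Gamma$ is shared and all its functions have ground sets of size at most $d$, then MSCA($\Gamma$) has a randomized $d$-approximation.*

*Proof.* Run the algorithm with $\lambda=1$ and with $h$ in place of $h'$. By Proposition 23, $\gamma\le1+\ln d\le d$. It remains to analyze one separation term. We pull the fractional partition back to its ground set $U$, and write $h$ for its function.

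For non-empty $Z\subseteq U$, let $K$ be the base polytope of the restriction of $h$ to $Z$, and let $w$ be its centroid. The maximum and minimum of the linear functional $\mathbf 1_{T\cap Z}$ on $K$ are $h(T\cap Z)$ and $h(Z)-h(Z\setminus T)$. Their difference is $\sigma_Z(T)$.

The dimension of $K$ is at most $|Z|-1$. Minkowski's centroid theorem [21] therefore gives $-(K-w)\subseteq(|Z|-1)(K-w)$. Hence $\sigma_Z(T)\le|Z|\big(h(T\cap Z)-w(T\cap Z)\big)$. Since $w(Z)=h(Z)$, Proposition 20 yields
$$\sum_Ty_T\sigma_Z(T)\le|Z|\Big(\sum_Ty_Th(T\cap Z)-h(Z)\Big)\le|Z|\sum_Ty_Th(T).$$
Now use (6) and $\int_0^\infty\mathbb E|Z_t|\,dt=|U|\le d$. ∎

When the arity is unbounded, both sides of Corollary 3 occur among shared symmetric costs with linear assignment costs.

First let $h(S)=1$ for $\emptyset\ne S\ne U$, with $|U|=d$. This cost counts the labels on a split hyperedge. Take the partition into singletons and $p=1/2$. Then $h_P(q)=1-q^d-(1-q)^d\ge1/3$ for $1/d\le q\le1/2$. Together with Proposition 23, this gives $\tau=\Theta(\log d)$, which is therefore the order of the threshold.

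Next let $h(S)=\min\{|S|,d-|S|\}^\beta$ with $0<\beta\le1$. For $|T|\le d/2$, we have
$$\sigma_Z(T)=\sigma_Z(Z\cap T)\le h'(Z\cap T)\le2|Z\cap T|^\beta.$$
By Jensen's inequality, $\mathbb E\sigma_{Z_t}(T)\le e^{-\beta t}h'(T)$. The same holds for larger $T$ by complementation. So (6) and (11) give the ratio $2/\beta$, independently of $d$.

## A Basic Lemmas

The first proposition collects standard facts [2, 14].

**Proposition 19.** *Let $f$ be submodular with $f(\emptyset)=0$.*

*(a) If $f\ge0$, then $f$ is subadditive.*

*(b) If $y\ge0$ and $x=\sum_Ty_T\mathbf 1_T\in[0,1]^V$, then $\sum_Ty_Tf(T)\ge\hat f(x)$. In particular, $\mathbb E f(X)\ge\hat f(\mathbb E\mathbf 1_X)$ for every random set $X$.*

*(c) The multilinear extension of $f$ is concave along non-negative directions. In particular, $f_P(q)$ and $\mathbb E f(T[q])$ are concave in $q$.*

**Proposition 20.** *For a separation function $h$ on $V$, a fractional partition $y$, and $Z\subseteq V$,*
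$$\sum_Ty_Th(T\cap Z)\le h(Z)+\sum_Ty_Th(T).$$
*In particular, $\sigma_Z(T)\le h'(T)$.*

*Proof.* Submodularity gives $h(T\cap Z)\le h(T)-\big(h(T\cup Z)-h(Z)\big)$. Apply Proposition 19(b) to $S\mapsto h(S\cup Z)-h(Z)$. We get
$$\sum_Ty_T\big(h(T\cup Z)-h(Z)\big)\ge h(V)-h(Z)=-h(Z).$$
For the last assertion, use the partition $\{T,V\setminus T\}$. ∎

**Proposition 21.** *Let $\varphi:[0,1]\to\mathbb R_+$ be concave with $\varphi(0)=0$.*

*(a) If $q\le p\le1/2$, then $\varphi(q)\le2\varphi(p)$.*

*(b) For $0<a\le1$ and $0<p<1$,*
$$p\sum_{j\ge0}\varphi\big(a(1-p)^j\big)\ge(1-p)\int_0^a\varphi(q)\,\frac{dq}q.$$

*(c) For every integer $j\ge0$,*
$$\int_0^{2^{-j}}\varphi(q)\,\frac{dq}q\ge\frac12\sum_{l\ge j}\varphi(2^{-l}).$$

*Proof.* Concavity on $[q,1]$ gives $\varphi(p)\ge\frac{1-p}{1-q}\varphi(q)$, which proves (a).

The function $\varphi(q)/q$ is non-increasing. With $q_j=a(1-p)^j$, its integral over $[q_j,q_{j-1}]$ is therefore at most $\frac p{1-p}\varphi(q_j)$. Its integral over $[2^{-l-1},2^{-l}]$ is at least $\frac12\varphi(2^{-l})$. Summing these bounds proves (b) and (c). ∎

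The next statement is a form of the correlation gap for non-monotone functions [4, 20].

**Proposition 22.** *Let $f$ be non-negative and submodular. Let $X$ be a random union of blocks of $P$ that contains each block with probability at most $q\le1/2$. Then $\mathbb E f(X)\le3f_P(q)$.*

*Proof.* Regard the blocks as elements, and let $F$ be the multilinear extension. Let $Y=P[q]$ be independent of $X$. Proposition 19(b), applied to $S\mapsto f(X\cup S)-f(X)$, gives $\mathbb E f(X\cup Y)\ge(1-q)\mathbb E f(X)$.

Put $d_B=\partial_BF(q\mathbf 1)$. By submodularity,
$$f(X\cup Y)\le f(Y)+\sum_{B\subseteq X}\big(f(Y\cup B)-f(Y)\big).$$
Hence $\mathbb E f(X\cup Y)\le f_P(q)+(1-q)q\sum_Bd_B^+$.

Let $x$ be obtained from $q\mathbf 1$ by setting the coordinates with $d_B>0$ to zero. Concavity along the segment from $x$ to $q\mathbf 1$ gives
$$q\sum_Bd_B^+\le F(q\mathbf 1)-F(x)\le f_P(q).$$
Therefore $(1-q)\mathbb E f(X)\le(2-q)f_P(q)$, and the claim follows. ∎

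**Proposition 23.** *On a ground set of size $n$, every monotone submodular $g$ has $\gamma(g)\le1+\ln n$, and every separation function $h$ has $\tau(h)=O(\log(2n))$.*

*Proof.* We have $\mathbb E g(T[q])\le\min\{1,nq\}\,g(T)$. Integrating gives the first bound.

For the second, fix $P$ and $p\le1/2$. Put $W=\sum_{B\in P}h(B)$ and $q_0=p/n$. The outcomes with exactly one block show that $h_P(q_0)\ge q_0W/2$. Subadditivity gives $h_P(q)\le qW$. By Proposition 21(a), for $q\le p$,
$$h_P(q)\le\min\{2,\ 4nq/p\}\,h_P(p).$$
The ratio in (2) is therefore at most $p\sum_{j\ge0}\min\{2,4n(1-p)^j\}=O(\log(2n))$. ∎
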